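\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{Order Parameter Analysis of Node Pruning in Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong lottery ticket problem asks how wide a random network must be before \textit{pruning} alone turns it into a given target. For \textit{node} pruning of a bias-free two layer ReLU network with $N$ inputs, the known lower bound at uniform error $\eps$ is of order $1/\eps$. It has been conjectured that the width must be exponential in $N$, and that keeping a single node is asymptotically optimal. We analyze the problem through the order parameters of the teacher-student framework and show that, at any fixed accuracy, both parts of the conjecture fail. When the retained nodes may be \textit{reweighted}, we determine the required width up to polynomial factors, jointly in $N$ and $\eps$. It is $(1+\omega^2/N^2)^{N/2}e^{\omega\arctan(N/\omega)}$, where $\omega=\beta/(2\eps)$ and $\beta=0.2801\ldots$ is Bernstein's constant. In high dimension this is $e^{0.2200\ldots/\eps}$, and without reweighting the exponent grows by a factor of exactly $\sqrt{3/2}$. The width is exponential in $N$ precisely when $\eps=O(1/N)$. We also prove that \textit{edge} pruning of the same network improves the exponent by at most a constant factor.
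\end{abstract}

\section{Introduction}
Large networks can often be pruned heavily with little loss of accuracy \cite{frankle}, and even untrained networks contain accurate sub-networks \cite{ramanujan}. The second observation is known as the strong lottery ticket hypothesis. It is well understood for edge pruning of a network twice as deep as the target, where a width logarithmic in $1/\eps$ suffices for error $\eps$ \cite{orseau,pensia}. Node pruning gives smaller dense networks and is easier to exploit in hardware, but its cost is less well understood.

Ferr\'e, Giroire, Mallmann-Trenn and Natale \cite{ferre} isolate the simplest case. The target is one bias-free ReLU node, and the random network has one bias-free hidden layer. They prove that $\Omega(1/\eps)$ hidden nodes are necessary. They conjecture a lower bound exponential in the input dimension, and that retaining a single well aligned node is asymptotically optimal as a function of the dimension. We settle this question.

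Our notation and our comparison of node and edge pruning follow Acharyya et al.\ \cite{acharyya}, who study the pruning of a \textit{trained} student. They write the error of a pruned network in terms of the student-student overlaps $Q$ and the student-teacher overlaps $R$, and they solve the resulting problem twice, with and without reweighting. We consider the same two cases for an \textit{untrained} student. Here no node has specialized to a teacher node, and the relevant object is the profile of outgoing weight as a function of $R$. Reweighting allows profiles of bounded $L^2$ norm. Pruning alone allows, in high dimension, profiles of bounded $L^{3/2}$ norm. A conformal change of variables then turns the search for the best profile into a classical approximation problem on the real line.

Our contributions are the following:
\begin{itemize}
\item We give a closed form, exact up to polynomial factors, for the width needed by node pruning with reweighting. The lower bound holds for every linear space of features.
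\item For node pruning without reweighting, we raise the lower bound from $\Omega(1/\eps)$ to $e^{(0.2694\ldots-o(1))/\eps}$ in high dimension, and we prove an upper bound with the same exponent. At fixed $\eps$, width $O(N^2)$ suffices, which disproves the conjecture of \cite{ferre}.
\item We show that at equal depth, edge pruning and node pruning have exponents of the same order, $N\log(1+1/(\eps N))$.
\end{itemize}

\section{Related Work}
\textbf{Pruning Methods:} Mariet and Sra \cite{mariet} retain a diverse set of nodes and then reweight their outgoing edges. This method is analyzed in \cite{acharyya} with the order parameters of \cite{saad}. For random networks, Malach et al.\ \cite{malach} proved the strong lottery ticket hypothesis for edge pruning and related node pruning to random features. The logarithmic bounds of \cite{orseau,pensia} use two random layers for each layer of the target. The work closest to ours is \cite{ferre}, which also proves an exponential lower bound when only one node may be kept.

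\textbf{Limits of Random Features:} Yehudai and Shamir \cite{yehudai} show that exponentially many features are needed to approximate one ReLU node in mean square; see also \cite{kamath}. Their target has a bias, and its norm grows polynomially with the dimension. Mean square bounds for other target classes appear in \cite{hsu,wulong}. In the other direction, a ReLU node on the unit sphere is uniformly $\eps$-close to a function of norm $2^{O(1/\eps)}$ in a fixed kernel space \cite{goel}, following \cite{sss}. Together with the similar effect for radial targets in \cite{safran}, this already suggests that reweighted features should not need exponential width at fixed accuracy. These works do not give the sharp exponent for uniform error, and they allow the outgoing weights to be chosen freely.

\textbf{Tools:} Several ingredients of our proofs are known. They are the harmonic expansion of the ReLU \cite{bach}, uniform approximation by sampling features \cite{rahimi}, averaging over rotations in kernel lower bounds \cite{daniely}, and bounding approximate rank by the trace norm \cite{lee}. Lemma \ref{lem:identity} is a form of the conformal invariance of logarithmic energy on the sphere \cite{beckner}. The substitution $t=\tanh u$ is standard in sinc approximation \cite{stenger}.

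\section{Preliminaries}
\textbf{Teacher-Student Setup:} The teacher, and the student restricted to a set $A\subseteq\{1,\dots,K\}$ of its $K$ hidden nodes, compute
\[
\phi^*(x)=\sum_{m=1}^M v_m^*\,g(w_m^*\cdot x),\qquad
\phi_A(x)=\sum_{k\in A}v_k\,g(w_k\cdot x).
\]
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We make the following assumptions.
\begin{enumerate}
\item[(A1)] Inputs lie in the unit ball of $\R^N$, with $N\ge5$. The error of a network $\phi$ is $\|\phi-\phi^*\|_\infty=\sup_{|x|\le1}|\phi(x)-\phi^*(x)|$.
\item[(A2)] The activation is $g(s)=\max(s,0)$, and there are no biases.
\item[(A3)] The teacher width $M$ is arbitrary, $|w_m^*|=1$ and $\sum_m|v_m^*|\le1$.
\item[(A4)] The student is untrained: $w_k\sim\mathcal N(0,I_N)$ and $v_k\sim\mathcal N(0,1)$, all independent.
\item[(A5)] The accuracy satisfies $0<\eps\le\eps_0$, for a small absolute constant $\eps_0$.
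\end{enumerate}
The \textit{required width} of a pruning method is the least $K$ such that, for every teacher, the method can reach error at most $\eps$ with probability at least $1/2$ over the student. The pruning may depend on both networks in any way. Table \ref{tab:methods} lists the methods. Reweighting means that the outgoing weights are replaced by arbitrary real numbers.

\begin{table}[h]
\centering
\caption{Pruning methods and their required widths.}\label{tab:methods}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Method}&\textbf{Procedure}&\textbf{No reweighting}&\textbf{Reweighting}\\ \hline
Node & keep any set of hidden nodes & $K^{Node}$ & $\hat K^{Node}$\\ \hline
Edge & set any weights to zero & $K^{Edge}$ & $\hat K^{Edge}$\\ \hline
\end{tabular}
\end{table}

\textbf{Order Parameters:} Put $z_k=w_k/|w_k|$ and $\gamma_k=v_k|w_k|$, so that node $k$ computes $\gamma_kg(z_k\cdot x)$. For a teacher $g(w^*\cdot x)$ with one node, the order parameters are
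\[
Q_{jk}=z_j\cdot z_k,\qquad R_k=z_k\cdot w^*.
\]

\textbf{Bernstein's Constant:} Let $\mathcal B_\omega$ be the space of entire functions of exponential type at most $\omega$. Bernstein \cite{bernstein} proved that
\begin{equation}\label{eq:bern}
\inf_{G\in\mathcal B_\omega}\ \sup_{u\in\R}\big||u|-G(u)\big|=\frac{\beta}{\omega}.
\end{equation}
Here $\beta$ is the limit of $\ell$ times the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree $\ell$. Its value is $0.280169\ldots$ \cite{varga}. We set $\omega_\eps=\beta/(2\eps)$ and
\begin{equation}\label{eq:Phi}
\Phi(N,\eps)=\frac N2\log\Big(1+\frac{\omega_\eps^2}{N^2}\Big)+\omega_\eps\arctan\frac N{\omega_\eps}
=\frac12\int_0^N\log\Big(1+\frac{\omega_\eps^2}{s^2}\Big)\,ds .
\end{equation}
The integral form shows that
\begin{equation}\label{eq:Philimits}
\Phi(N,\eps)=\frac{\pi\beta}{4\eps}-O\Big(\frac1{\eps^2N}\Big)
\qquad\text{and}\qquad
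\Phi(N,\eps)\ge N\log\frac{e\,\omega_\eps}{N}.
\end{equation}

\section{Required Width in the Teacher-Student Setup}

\subsection{Comparing Node Pruning Methods}
The argument has three steps: (1) Theorem \ref{thm:rw} gives the required width with reweighting. (2) Theorem \ref{thm:pure} gives the cost of forbidding reweighting. (3) Corollary \ref{cor:conj} compares node pruning with the strategy of keeping one node.

\begin{theorem}\label{thm:rw}
Under (A1)--(A5),
\[
\eps^{C}e^{\Phi(N,\eps)}\ \le\ \hat K^{Node}\ \le\ N\eps^{-C}e^{\Phi(N,\eps)}.
\]
Moreover, let $V$ be any space of continuous functions of dimension at most $K$. The fraction of unit vectors $w^*$ for which $g(w^*\cdot x)$ is within $\eps$ of $V$ is at most $K\eps^{-C}e^{-\Phi(N,\eps)}$.
\end{theorem}

\textbf{Proof Idea of Theorem \ref{thm:rw}:} Averaging a successful network over rotations gives a function of the single overlap $t=w^*\cdot x$. Width $K$ corresponds, in both directions, to Gegenbauer coefficients of size about $\sqrt K$. In the variable $u=\operatorname{artanh}t$, a weighted sum of squares of these coefficients is translation invariant, so the bound on them acts as a limit on bandwidth. The target has a kink at $u=0$, and by \eqref{eq:bern} resolving it to accuracy $\eps$ takes bandwidth $\omega_\eps$. The details are in Appendix \ref{app:thms}.

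\begin{theorem}\label{thm:pure}
Assume (A1)--(A5), and let $\alpha=\sqrt{3/2}\cdot\pi\beta/4=0.2694\ldots$. Then
\begin{equation}\label{eq:purea}
\eps^{C}\exp\Big(\frac\alpha\eps-\frac{C}{\eps^2N}\Big)\ \le\ K^{Node}\ \le\ N^2\eps^{-C}\exp\Big(\frac\alpha\eps\Big).
\end{equation}
If $\eps N\le1$, then
\begin{equation}\label{eq:pureb}
\eps^{C}\Big(\frac{c}{\eps N}\Big)^N\ \le\ K^{Node}\ \le\ \eps^{-C}\Big(\frac{C}{\eps N}\Big)^N.
\end{equation}
\end{theorem}

\textbf{Proof Idea of Theorem \ref{thm:pure}:} In high dimension the off-diagonal entries of $Q$ are small. The high degree components of different nodes therefore cannot cancel, and a successful sub-network must have $\sum_{k\in A}\gamma_k^2$ polynomially bounded. Only $O(Ks)$ nodes are expected to have $|\gamma_k|\le s$. These two facts limit the weight profile to $L^{3/2}$ norm about $K^{1/3}$. Stretching the teacher direction by $\sqrt{3/2}$ converts this constraint into the one solved in Theorem \ref{thm:rw}.

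\begin{remark}
Let $\eps\to0$ with $\eps N\to\infty$ and $\log N=o(1/\eps)$. Then $\eps\log\hat K^{Node}\to\pi\beta/4=0.2200\ldots$ and $\eps\log K^{Node}\to\alpha$. Thus reweighting changes the exponent itself.
\end{remark}

\textbf{Connection to the Lottery Ticket Hypothesis:} The two theorems answer the question of \cite{ferre}.

\begin{corollary}\label{cor:conj}
Assume (A1)--(A5). For fixed $\eps$ we have $K^{Node}=O(N^2)$, whereas keeping a single node needs width at least $\frac12(2\eps)^{1-N}$. For a sequence $\eps=\eps(N)$, we have $K^{Node}=e^{\Omega(N)}$ if and only if $\eps=O(1/N)$.
\end{corollary}

\begin{remark}
By homogeneity, error $\eps$ on a ball of radius $r$ is the same as error $\eps/r$ on the unit ball. On the ball of radius $\sqrt N$, which contains the cube $[-1,1]^N$, a fixed accuracy needs width $e^{\Theta(\sqrt N)}$. This is still subexponential. The conjectured exponential growth sets in when $r/\eps$ reaches order $N$.
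\end{remark}

\subsection{Comparing Node and Edge Pruning Methods}
Edge pruning includes node pruning as a special case. The next theorem limits how much more it can achieve in the same student.

\begin{theorem}\label{thm:edge}
Assume (A1)--(A5), and let $\Psi=N\log(1+1/(\eps N))$. Then
\[
\eps^Ce^{c\Psi}\ \le\ \hat K^{Edge}\ \le\ K^{Edge}\ \le\ K^{Node}\ \le\ N^2e^{C\Psi}.
\]
\end{theorem}

\textbf{Proof Idea of Theorem \ref{thm:edge}:} Take a teacher that depends on only $N_0$ inputs. On those inputs each student node has at most $2^{N_0}$ edge pruned versions. For $N_0\le\omega_\eps/2$, this factor is too small to offset the lower bound of Theorem \ref{thm:rw}.

\textbf{Observations:} For $N\ge1/\eps$, every method in Table \ref{tab:methods} needs width $e^{\Omega(1/\eps)}$. The constructions of \cite{orseau,pensia} need width only logarithmic in $1/\eps$, so the gap between them and node pruning is doubly exponential in this range. Theorem \ref{thm:edge} shows that their additional layer is essential for this gap.

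\section{Discussion and Future Work}
For a trained student, a teacher node is lost when no specialized student node survives pruning \cite{acharyya}. A random student behaves differently. Many weakly aligned nodes with suitable signs reproduce a teacher node at a far smaller width than one well aligned node does.

Some questions remain. We have not optimized the polynomial factors, and we do not claim that the powers of $N$ in the upper bounds are sharp. Without reweighting, we obtain the leading constant of the exponent when $\eps N\to\infty$, but only its order when $\eps N$ is of order one. For edge pruning we obtain only the order. Biases and other activations are natural extensions.

\appendix

\section{Two Layer Networks on the Sphere}
Write $x=(x_1,x')\in\R\times\R^{N-1}$. Let $z$ be uniform on the unit sphere $\Sp$. All $L^p$ norms on $\Sp$ refer to this probability measure. The coordinate $t=z_1$ has density $Z_N(1-t^2)^{(N-3)/2}$, where $Z_N\ge1/2$ and $c\sqrt N\le Z_N\le\sqrt N$. Also $\Pr[|t|>s]\le2e^{-Ns^2/2}$.

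A function on $\Sp$ is \textit{zonal} if it depends only on the first coordinate. We identify it with a function on $[-1,1]$. Let $P_\ell$ be the Gegenbauer polynomials for $\Sp$, normalized by $P_\ell(1)=1$, and let $D_\ell=\frac{2\ell+N-2}{N-2}\binom{\ell+N-3}{\ell}$. We use the following standard facts \cite{atkinson}.
\begin{enumerate}
\item[(S1)] The kernel $D_\ell P_\ell(x\cdot y)$ gives the orthogonal projection $\Pi_\ell$ onto harmonics of degree $\ell$, and $\|P_\ell\|_2^2=1/D_\ell$. A zonal $f\in L^2$ has the expansion $\sum_\ell f_\ell P_\ell$, where $f_\ell=D_\ell\,\E[f(t)P_\ell(t)]$.
\item[(S2)] An integrable kernel $h(x\cdot y)$ acts on harmonics of degree $\ell$ as multiplication by $\E[h(t)P_\ell(t)]$.
\item[(S3)] $P_\ell(t)=\E\,(t+i\zeta\sqrt{1-t^2})^\ell$, where $\zeta$ is one coordinate of a uniform unit vector in $\R^{N-1}$.
\item[(S4)] For $0\le r<1$, the operator $H_r=\sum_\ell r^\ell\Pi_\ell$ averages against the Poisson kernel, which is a probability kernel. A point $y$ drawn from this kernel at $x$ has $\E|x-y|^2=2(1-r)$. Hence $H_r$ changes a $1$-Lipschitz function by at most $\sqrt{2(1-r)}$.
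\end{enumerate}
A weight profile $a\in L^1(\Sp)$ defines the infinitely wide network
\[
(Ta)(x)=\E[a(z)\,g(z\cdot x)],\qquad x\in\R^N .
\]
By (S2), $TP_\ell=\mu_\ell P_\ell$ on $\Sp$, with $\mu_\ell=\E[g(t)P_\ell(t)]$. Put $b_\ell=\mu_\ell^2D_\ell$. We have $g(x_1)=|x_1|/2+x_1/2$, and the linear part is represented exactly:
\begin{equation}\label{eq:linear}
T(Nz_1)=x_1/2,\qquad\|Nz_1\|_2=\sqrt N .
\end{equation}
All lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:coef}
For even $\ell$, $b_\ell\ge c/(N(\ell+1)^5)$. For all $\ell$ and $|t|<1$,
\[
|\mu_\ell D_\ell P_\ell(t)|\le(\ell+1)(1-t^2)^{-N/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:sample}
(a) If $a\in L^2$, the student has a reweighting $\phi$ with $\E\|\phi-Ta\|_\infty\le4\|a\|_2/\sqrt K$.

(b) If $K\ge\sqrt N\|a\|_{3/2}^3$, the student has a set of nodes $A$ with
\[
\E\|\phi_A-Ta\|_\infty\le C\big(\sqrt N\,\|a\|_{3/2}^3/K\big)^{1/4}.
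\]
\end{lemma}

\begin{lemma}\label{lem:stretch}
Let $\lambda\ge1$, $L=\operatorname{diag}(\lambda,1,\dots,1)$ and $a\in L^2$. There is a profile $a^\lambda$ with $(Ta^\lambda)(x)=\lambda^{-1}(Ta)(Lx)$ and
\[
\|a^\lambda\|_{3/2}^3\le\|a\|_2^3\,\big(\E|Lz|^{2N+6}\big)^{1/2}.
\]
\end{lemma}

\section{From Overlap to Bandwidth}
For $\xi\in\R$ define
\begin{equation}\label{eq:W}
W(\xi)=\frac{|\Gamma(\frac{N-1+i\xi}2)|^2}{\Gamma(\frac{N-1}2)^2\,|\Gamma(1+\frac{i\xi}2)|^2}
=\prod_{j\ge0}\frac{1+\xi^2/(2j+2)^2}{1+\xi^2/(2j+N-1)^2}.
\end{equation}
Each factor increases with $|\xi|$, and the product of the numerators is $\sinh(\pi\xi/2)/(\pi\xi/2)$. Hence $W(0)=1$ and, for $\xi\ge0$,
\begin{equation}\label{eq:Wgrowth}
0\le(\log W)'(\xi)\le\frac\pi2,\qquad W(\xi)\ge\frac{c}{1+\xi}\,e^{\pi\xi/2-C\xi^2/N}.
\end{equation}
The function $h(s)=\log(1+\omega_\eps^2/s^2)$ is decreasing, so $\sum_{j\ge0}h(2j+s)$ differs from $\frac12\int_s^\infty h$ by at most $h(s)$. Applying this with $s=2$ and $s=N-1$ gives, uniformly in $N$,
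\begin{equation}\label{eq:WPhi}
\log W(\omega_\eps)=\Phi(N,\eps)+O(\log(1/\eps)).
\end{equation}
For a zonal $f$ put
\[
\|f\|_*^2=\sum_{\ell\ge1}\kappa_\ell f_\ell^2,\qquad\kappa_\ell=\frac{2\ell(\ell+N-2)}{2\ell+N-2}\in[\ell,2\ell].
\]
Our Fourier convention is $\widehat F(\xi)=\int F(u)e^{-iu\xi}du$.

\begin{lemma}\label{lem:identity}
Let $f$ be continuous on $[-1,1]$. Suppose that $F(u)=f(\tanh u)$ is $C^1$ with $F'\in L^2(\R)$. Then
\[
\|f\|_*^2=\frac1{2\pi}\int_\R|\widehat{F'}(\xi)|^2\,W(\xi)\,d\xi .
\]
\end{lemma}

This identity has two consequences, one for each direction of the theorems.

\begin{lemma}\label{lem:lower}
Let $\eps$ be sufficiently small. Let $f$ be a measurable zonal function with $|f(t)-g(t)|\le\eps$ for all $t$, and $|f_\ell|\le(\ell+1)B$ for all $\ell$. Then $B^2\ge\eps^CW(\omega_\eps)$.
\end{lemma}

\begin{lemma}\label{lem:upper}
For every $\omega\ge2$ there is a zonal profile $a$ with $\|a\|_2^2\le CN\omega^{18}W(\omega)$ and
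\[
\Big|(Ta)(x)-\frac{|x_1|}2\Big|\le\frac{\beta}{2\omega}|x'|+\frac{C}{\omega^2}|x|\qquad\text{for all }x\in\R^N.
\]
\end{lemma}

\section{Proof of the Theorems}\label{app:thms}
In all the upper bounds it is enough to construct a profile for the teacher $g(x_1)$. For a general teacher, rotate this profile to each $w_m^*$ and add the copies with weights $v_m^*$. By (A3) and the triangle inequality, neither the error nor any $L^p$ norm increases.

\begin{proof}[Proof of Theorem \ref{thm:rw}]
\textit{Upper bound.} Apply Lemma \ref{lem:upper} with $\omega=\omega_\eps+C_1$, and add the profile \eqref{eq:linear}. For a large constant $C_1$ and small $\eps$, the resulting profile $a$ has error at most
\[
\frac{\beta}{2\omega}+\frac C{\omega^2}\le\eps-\eps^2 .
\]
By \eqref{eq:Wgrowth} and \eqref{eq:WPhi}, $\|a\|_2^2\le N\eps^{-C}e^{\Phi(N,\eps)}$. Take $K\ge64\eps^{-4}\|a\|_2^2$. By Lemma \ref{lem:sample}(a) and Markov's inequality, the sampling error is at most $\eps^2$ with probability at least $1/2$.

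\textit{Lower bound.} Let $\Omega$ be the set of $w\in\Sp$ for which $g(w\cdot x)$ is within $\eps$ of $V$, and suppose that it has measure $p>0$. For $w\in\Omega$, let $U(w,\cdot)$ be the restriction to $\Sp$ of such an approximant, chosen with least $L^2(\Sp)$ norm. This choice is measurable. Put $U(w,\cdot)=0$ for $w\notin\Omega$.

The operator on $L^2(\Sp)$ with kernel $U$ has rank at most $K$ and Hilbert--Schmidt norm at most $2\sqrt p$. Its trace norm is therefore at most $2\sqrt{Kp}$. Define
\[
f(t)=p^{-1}\,\E\,U\big(w,\ tw+\sqrt{1-t^2}\,y\big),
\]
where $w$ is uniform on $\Sp$ and $y$ is a uniform unit vector orthogonal to $w$. Then $|f-g|\le\eps$. By (S1), with $w$ and $x$ independent and uniform,
\[
|f_\ell|=p^{-1}\big|\E[U(w,x)D_\ell P_\ell(w\cdot x)]\big|=p^{-1}|\operatorname{tr}(\Pi_\ell U)|\le2\sqrt{K/p}.
\]
Lemma \ref{lem:lower} and \eqref{eq:WPhi} give $p\le K\eps^{-C}e^{-\Phi(N,\eps)}$.

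Now let $V$ be the span of the student nodes. Its law is rotation invariant, so the success probability for the teacher $g(x_1)$ equals $\E p$. This proves the lower bound on $\hat K^{Node}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pure}]
\textit{Upper bound in \eqref{eq:purea}.} Let $\lambda^2=3/2-\eps$ and $\omega=(\omega_\eps+C_1)/\lambda$. Take $a$ from Lemma \ref{lem:upper} and $a^\lambda$ from Lemma \ref{lem:stretch}. For $|x|\le1$ and a large constant $C_1$,
\[
\Big|(Ta^\lambda)(x)-\frac{|x_1|}2\Big|\le\frac\beta{2\lambda\omega}|x'|+\frac{C|Lx|}{\lambda\omega^2}\le\eps-\eps^2 .
\]
We have $|Lz|^2=1+(\frac12-\eps)t^2$. Using $1+s\le e^s$,
\[
\E|Lz|^{2N+6}\le(3/2)^6Z_N\int_{-1}^1e^{-\eps(N-3)t^2}dt\le C\eps^{-1/2}.
\]
Moreover $W(\omega)^{3/2}\le e^{3\pi\omega/4}\le Ce^{\alpha/\eps}$. After adding \eqref{eq:linear}, we have a profile $\tilde a$ with error at most $\eps-\eps^2$ and
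\[
\|\tilde a\|_{3/2}^3\le N^{3/2}\eps^{-C}e^{\alpha/\eps}.
\]
By Lemma \ref{lem:sample}(b) and Markov's inequality, width $C\eps^{-8}\sqrt N\|\tilde a\|_{3/2}^3$ suffices.

\textit{Lower bound in \eqref{eq:purea}.} Take the teacher $g(x_1)$, and suppose that width $K$ succeeds with probability at least $1/2$. We first make three reductions.
\begin{itemize}
\item If $N<32/\eps$, the claimed bound is at most $1$ once $C$ is large. So assume $N\ge32/\eps$.
\item Restricting the inputs to the first $N'$ coordinates leaves a Gaussian student in dimension $N'$ and does not increase the error. So we may assume $N\le\lceil\eps^{-2}\rceil$, at the cost of a constant factor in the bound.
\item Since $\alpha<1$, we may assume $K\le e^{1/\eps}$.
\end{itemize}

\textit{Step 1: the order parameters are small.} Put $t_0^2=8/(\eps N)\le1/4$. The probability that some $|R_k|$, or some $|Q_{jk}|$ with $j\ne k$, exceeds $t_0$ is at most $2K^2e^{-4/\eps}\le1/4$. Let $\mathcal E$ be the event that this does not happen and that pruning succeeds. Then $\Pr[\mathcal E]\ge1/4$. On $\mathcal E$, let $A$ be the first successful set of nodes in a fixed ordering.

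\textit{Step 2: $Q$ bounds the retained weights.} Fix an even $\ell\in[4/\eps,4/\eps+2]$. In (S3), separate the cases $|\zeta|\le1/2$ and $|\zeta|>1/2$. For $|t|\le1/2$ this gives
\[
|P_\ell(t)|\le2^{-\ell/2}+2e^{-(N-1)/8}\le\frac1{2K}.
\]
Hence on $\mathcal E$,
\[
4\ge\|\Pi_\ell\phi_A\|_2^2=b_\ell\sum_{j,k\in A}\gamma_j\gamma_kP_\ell(Q_{jk})\ge\frac{b_\ell}2\sum_{k\in A}\gamma_k^2 .
\]
Lemma \ref{lem:coef} and $N\le\lceil\eps^{-2}\rceil$ now give $\sum_{k\in A}\gamma_k^2\le\eps^{-C}$.

\textit{Step 3: the average profile lies in $L^{3/2}$.} Define a finite signed measure $\Lambda$ on $\Sp$ by
\[
\Lambda(h)=\E\Big[\sum_{k\in A}\gamma_kh(z_k)\ \Big|\ \mathcal E\Big].
\]
The variable $\gamma_k$ is independent of $z_k$, and its density is at most $\E|w_k|^{-1}\le1$. So $\E[|\gamma_k|\mathbf 1\{|\gamma_k|\le s\}]\le s^2$ for every $s\ge0$. For $\delta>0$ we also have
\[
|\gamma h|\le\delta\gamma^2+|\gamma h|\,\mathbf 1\{|\gamma|\le|h|/\delta\}.
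\]
Sum the first term over $A$ and the second over all $K$ nodes. This gives
\[
|\Lambda(h)|\le\delta\eps^{-C}+4K\delta^{-2}\|h\|_3^3 .
\]
With $\delta=K^{1/3}\|h\|_3$ we obtain $|\Lambda(h)|\le\eps^{-C}K^{1/3}\|h\|_3$ for every continuous $h$. Thus $\Lambda$ has a density $a$ with
\[
\|a\|_{3/2}\le\eps^{-C}K^{1/3}.
\]
This density vanishes for $|z_1|>t_0$. Also $\|Ta-g(x_1)\|_\infty\le\eps$, because $Ta$ is an average of successful networks. Averaging over the rotations that fix the first coordinate preserves these three properties, so we may take $a$ zonal.

\textit{Step 4: undoing the stretch.} Let $\lambda=\sqrt{3/2}$, $L=\operatorname{diag}(\lambda,1,\dots,1)$ and $f(x)=\lambda(Ta)(L^{-1}x)$. On $\Sp$, the function $f$ is zonal and $|f(x)-g(x_1)|\le\lambda\eps$. Put $y=L^{-1}z/|L^{-1}z|$. By (S2),
\[
f_\ell=\E\big[a(z)\,\lambda|L^{-1}z|\,\mu_\ell D_\ell P_\ell(y_1)\big].
\]
With $t=z_1$ we have $(1-y_1^2)^{-1}=1+\frac{2t^2}{3(1-t^2)}$. For $|t|\le t_0$ it follows that
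\[
(1-y_1^2)^{-3N/4}\le e^{Nt^2/2+Nt_0^4}.
\]
Lemma \ref{lem:coef} and H\"older's inequality therefore give
\begin{align*}
\frac{|f_\ell|}{\ell+1}
&\le\lambda\|a\|_{3/2}\Big(Z_N\int_{-t_0}^{t_0}e^{Nt^2/2+Nt_0^4}(1-t^2)^{(N-3)/2}dt\Big)^{1/3}\\
&\le\eps^{-C}K^{1/3}e^{Nt_0^4/3}.
\end{align*}
Apply Lemma \ref{lem:lower} with accuracy $\lambda\eps$, and note that $Nt_0^4=64/(\eps^2N)$. We get
\[
K\ge\eps^Ce^{-64/(\eps^2N)}\,W(\omega_\eps/\lambda)^{3/2}.
\]
Since $\frac32\cdot\frac\pi2\cdot\omega_\eps/\lambda=\alpha/\eps$, the second bound in \eqref{eq:Wgrowth} completes the proof of \eqref{eq:purea}.

\textit{Proof of \eqref{eq:pureb}.} The lower bound follows from $K^{Node}\ge\hat K^{Node}$, Theorem \ref{thm:rw} and \eqref{eq:Philimits}.

For the upper bound, Jackson's theorem gives an even polynomial $q$ of degree at most $N$ within $C/N$ of the $1$-Lipschitz function $1/(1+|t|)$ on $[-1,1]$. Put $f=\frac12(1-(1-t^2)q)$. Then $|f(t)-|t|/2|\le C(1-t^2)/N$. The profile $a=\sum_\ell f_\ell\mu_\ell^{-1}P_\ell$, summed over even $\ell\le N+2$, therefore satisfies
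\[
\big|(Ta)(x)-|x_1|/2\big|\le C|x'|/N\qquad\text{for all }x\in\R^N.
\]
We have $f_\ell^2\le D_\ell\|f\|_2^2\le C^N$, so $\|a\|_2^2=\sum_\ell f_\ell^2/b_\ell\le C^N$ by Lemma \ref{lem:coef}. Apply Lemma \ref{lem:stretch} with $\lambda=C_1/(\eps N)$ for a large constant $C_1$. The error becomes at most $\eps/2$. Since $|Lz|\le\lambda$, we have $\|a^\lambda\|_{3/2}^3\le C^N\lambda^{N+3}$. Adding \eqref{eq:linear} and applying Lemma \ref{lem:sample}(b) gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conj}]
The bound $O(N^2)$ is part of \eqref{eq:purea}. Suppose that a single node $\gamma g(z\cdot x)$ is within $\eps$ of $g(w^*\cdot x)$. Subtracting the values at $x$ and $-x$ gives $|\gamma z-w^*|\le2\eps$, so its overlap satisfies $1-R^2\le4\eps^2$. The variable $1-R^2$ has law $\mathrm{Beta}(\frac{N-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{N-1}2,1)$. So this event has probability at most $(2\eps)^{N-1}$, and a union bound over the nodes gives the stated width.

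If $\eps N\to\infty$ along a subsequence, then \eqref{eq:purea} gives $\log K^{Node}=o(N)$ along it. If instead $\eps\le s/N$ for a constant $s$, apply Theorem \ref{thm:rw} at the weaker accuracy $s/N$. By \eqref{eq:Phi}, $\Phi(N,s/N)$ is a positive constant times $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
The two middle inequalities hold by definition. The last follows from \eqref{eq:purea} when $\eps N\ge1$ and from \eqref{eq:pureb} otherwise, because $\Psi\ge\log(1+1/\eps)$.

For the first inequality, let $N_0=\min(N,\lfloor\omega_\eps/2\rfloor)\ge5$. Restrict the inputs to the first $N_0$ coordinates, and draw $w^*$ uniformly from the unit sphere of that subspace. For each student, all edge pruned and reweighted networks restrict to one space of dimension at most $K2^{N_0}$. By Theorem \ref{thm:rw}, the success probability averaged over $w^*$ is at most $K2^{N_0}\eps^{-C}e^{-\Phi(N_0,\eps)}$. Hence, by \eqref{eq:Philimits},
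\[
\hat K^{Edge}\ge\eps^C\Big(\frac{e\,\omega_\eps}{2N_0}\Big)^{N_0}.
\]
If $N_0=N$, then $\omega_\eps/(2N)\ge1$, so the last factor is at least $e^{c\Psi}$. Otherwise it is at least $e^{N_0}\ge e^{c/\eps}\ge e^{c\Psi}$.
\end{proof}

\section{Proof of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:coef}]
Let $p$ be the density of $t$. The Gegenbauer equation is
\[
\big((1-t^2)pP_\ell'\big)'=-\ell(\ell+N-2)\,pP_\ell .
\]
Multiply it by $P_1=t$, subtract $P_\ell$ times the equation for $P_1$, and integrate over $[0,1]$. This gives
\[
(\ell-1)(\ell+N-1)\,\mu_\ell=-Z_NP_\ell(0).
\]
For even $\ell\ge2$ we have $|P_\ell(0)|=\prod_{j=1}^{\ell/2}\frac{2j-1}{2j+N-3}$, and so
\[
D_\ell P_\ell(0)^2\ge\prod_{j=1}^{\ell/2}\frac{2j-1}{2j}\cdot\frac{2j+N-4}{2j+N-3}\ge\prod_{j=1}^{\ell/2}\Big(\frac{2j-1}{2j}\Big)^2\ge\frac1{2\ell}.
\]
For $\ell=0$ the left side is $1$. Together with $Z_N^2\ge cN$ and $\ell+N-1\le(\ell+1)N$, this proves the first claim.

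The function $\psi(\theta)=(Z_ND_\ell)^{1/2}P_\ell(\cos\theta)\sin^{(N-2)/2}\theta$ has norm one in $L^2(0,\pi)$. It vanishes at the endpoints and solves
\[
-\psi''+\frac{(N-2)(N-4)}{4\sin^2\theta}\,\psi=\Big(\ell+\frac{N-2}2\Big)^2\psi .
\]
Multiplying by $\psi$ and integrating gives $\|\psi'\|_2\le\ell+N/2$. Hence $\psi^2\le2\|\psi\|_2\|\psi'\|_2\le2\ell+N$, and so
\[
D_\ell P_\ell(t)^2\le2(2\ell+N)(1-t^2)^{-N/2}.
\]
Multiplying by $b_\ell\le\E g(t)^2=1/(2N)$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $(s_k,z_k)$ be independent and identically distributed pairs in $\R\times\Sp$, and let $\sigma_k$ be independent random signs. Symmetrization and the contraction inequality \cite[Theorem 4.12]{ledoux} give
\begin{equation}\label{eq:rad}
\E\sup_{|x|\le1}\Big|\sum_k\big(s_kg(z_k\cdot x)-\E[s_kg(z_k\cdot x)]\big)\Big|
\le4\,\E\Big|\sum_k\sigma_k|s_k|z_k\Big|\le4\sqrt{K\,\E s_1^2}.
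\end{equation}
Part (a) is the case $s_k=a(z_k)/K$.

For (b), put $B=\|a\|_{3/2}^3$ and $m=\E|w_k|\in[\sqrt N/2,\sqrt N]$. Let $\bar a=a\,\mathbf 1\{|a|\le Km/10\}$. Then
\[
\|Ta-T\bar a\|_\infty\le\|a-\bar a\|_1\le\big(10B/(Km)\big)^{1/2}.
\]
Define $\tau(z)\ge0$ by $m\,\E[v\,\mathbf 1\{0<v\le\tau(z)\}]=|\bar a(z)|/K$, where $v\sim\mathcal N(0,1)$. Because $\E[v\,\mathbf 1\{0<v\le1\}]>1/10$, we have $\tau\le1$ and $\tau^2\le C|\bar a|/(Km)$. Retain node $k$ if and only if
\[
0<v_k\operatorname{sign}\bar a(z_k)\le\tau(z_k),
\]
and put $s_k=\gamma_k\mathbf 1\{k\in A\}$. The variables $v_k$, $|w_k|$ and $z_k$ are independent, so $\E[s_k\mid z_k]=\bar a(z_k)/K$ and $\E\phi_A=T\bar a$. Also
\[
K\,\E s_1^2\le KN\,\E\tau^3\le C\big(\sqrt NB/K\big)^{1/2}.
\]
Now \eqref{eq:rad} gives the stated bound for $\phi_A-T\bar a$. The truncation error obeys the same bound, since $\sqrt NB/K\le1$.
\end{proof}

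\begin{proof}[Proof of Lemma \ref{lem:stretch}]
The map $z\mapsto y=Lz/|Lz|$ is a diffeomorphism of $\Sp$ with Jacobian $\lambda|Lz|^{-N}$. Also $g(z\cdot Lx)=|Lz|\,g(y\cdot x)$. So the profile $a^\lambda(y)=\lambda^{-2}|Lz|^{N+1}a(z)$ represents $\lambda^{-1}(Ta)(Lx)$. By H\"older's inequality,
\[
\|a^\lambda\|_{3/2}^{3/2}=\lambda^{-2}\,\E\big[|a(z)|^{3/2}|Lz|^{(N+3)/2}\big]\le\|a\|_2^{3/2}\big(\E|Lz|^{2N+6}\big)^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Let $\eta$ range over the nonzero signed measures on $\Sp$ that have a continuous zonal density and total mass zero. Put
\[
I(\eta)=-\iint\log|x-\tilde x|\,d\eta(x)\,d\eta(\tilde x).
\]
We show that both sides of the identity equal $\sup_\eta(\int f\,d\eta)^2/I(\eta)$.

\textit{On the sphere.} Up to an additive constant, the kernel is $-\frac12\log(1-x\cdot\tilde x)$. Rodrigues' formula states that
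\[
P_\ell(t)(1-t^2)^{\frac{N-3}2}=\frac{(-1)^\ell\,\Gamma(\frac{N-1}2)}{2^\ell\,\Gamma(\ell+\frac{N-1}2)}\,\frac{d^\ell}{dt^\ell}(1-t^2)^{\ell+\frac{N-3}2}.
\]
Integrate by parts $\ell$ times and evaluate the resulting beta integral. For $\ell\ge1$ this gives
\[
\E\big[-\tfrac12\log(1-t)\,P_\ell(t)\big]=\frac{(\ell-1)!\,\Gamma(N-1)}{2\,\Gamma(\ell+N-1)}=\frac1{\kappa_\ell D_\ell}.
\]
Put $m_\ell=\int P_\ell\,d\eta$. By (S1) and (S2),
\[
I(\eta)=\sum_{\ell\ge1}m_\ell^2/\kappa_\ell,\qquad\int f\,d\eta=\sum_{\ell\ge1}f_\ell m_\ell .
\]
Polynomial densities realize every finitely supported sequence $(m_\ell)_{\ell\ge1}$. So the supremum is $\|f\|_*^2$.

\textit{On the line.} Let $n=N-1$. The stereographic projection $y=x'/(1-x_1)\in\R^n$ satisfies $|y|=e^u$ when $x_1=\tanh u$. It also satisfies
\[
|x-\tilde x|^2=\frac{4|y-\tilde y|^2}{(1+|y|^2)(1+|\tilde y|^2)}.
\]
Since $\eta$ has mass zero, it follows that $I(\eta)=-\iint\log|y-\tilde y|\,d\eta\,d\eta$.

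Let $j(s)=\E\cos(s\zeta)=\Gamma(\frac n2)(2/s)^{n/2-1}J_{n/2-1}(s)$, with $\zeta$ as in (S3). Its derivative $j'(s)=-\Gamma(\frac n2)(2/s)^{n/2-1}J_{n/2}(s)$ is integrable on $(0,\infty)$, because $n\ge4$. Frullani's formula gives
\[
-\log s=\int_0^\infty\big(j(\rho s)-j(\rho)\big)\frac{d\rho}\rho .
\]
The corresponding absolute integral is at most $\|j'\|_1|\log s|$, which justifies the use of Fubini's theorem. The function $j(\rho|y-\tilde y|)$ is the average of $e^{i\rho\theta\cdot(y-\tilde y)}$ over unit vectors $\theta$, and $\eta$ is radial in $y$. Therefore
\[
I(\eta)=\int_\R\Big|\int j(e^{u+v})\,d\eta(u)\Big|^2dv .
\]
Write the law of $u$ under $\eta$ as $Y'(u)\,du$, where $Y$ decays exponentially at both ends. The inner integral equals $-\int e^{u+v}j'(e^{u+v})Y(u)\,du$.

Weber's integral \cite[\S13.24]{watson} states that
\[
\int_0^\infty s^{\mu}J_\nu(s)\,ds=2^{\mu}\,\frac{\Gamma(\frac{\nu+\mu+1}2)}{\Gamma(\frac{\nu-\mu+1}2)}\qquad\big(-\nu-1<\operatorname{Re}\mu<\tfrac12\big).
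\]
Taking $\nu=n/2$ and $\mu=1-n/2+i\xi$ gives
\[
\int_0^\infty j'(s)s^{i\xi}\,ds=-2^{i\xi}\,\frac{\Gamma(\frac n2)\,\Gamma(1+\frac{i\xi}2)}{\Gamma(\frac{n-i\xi}2)} .
\]
The squared modulus of this number is $1/W(\xi)$. By Plancherel's theorem and integration by parts,
\[
I(\eta)=\frac1{2\pi}\int\frac{|\widehat Y(\xi)|^2}{W(\xi)}\,d\xi,\qquad\int f\,d\eta=-\int F'Y\,du .
\]
Every $Y\in C_c^\infty(\R)$ occurs, and these functions are dense for the norm $I^{1/2}$. So the supremum is $\frac1{2\pi}\int|\widehat{F'}|^2W$.
\end{proof}

For the last two proofs, fix an even real Schwartz function $k$ with $\int k=1$ and $\widehat k$ supported in $[-1,1]$. Put $k_\omega(u)=\omega k(\omega u)$. If $q$ has a bounded second derivative, then the Paley--Wiener--Schwartz theorem and Taylor's formula give
\begin{equation}\label{eq:jackson}
q*k_\omega\in\mathcal B_\omega,\qquad\sup_u|q(u)-(q*k_\omega)(u)|\le C\omega^{-2}\sup_u|q''(u)|.
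\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $r=1-\eps^4/2$, and let $h$ be $H_r$ applied to the even part of $f$. The coefficients of $h$ decay geometrically, so $h$ is $C^1$ on $[-1,1]$. By (S4), $|h(t)-|t|/2|\le\eps+\eps^2$. Also
\[
\|h\|_*^2\le2B^2\sum_\ell\ell(\ell+1)^2r^{2\ell}\le CB^2\eps^{-16}.
\]
Put $F(u)=h(\tanh u)$. For $\omega\ge1$ define
\[
F_{\mathrm{hi}}(u)=\frac1{2\pi}\int_{|\xi|>\omega}\frac{\widehat{F'}(\xi)}{i\xi}\,e^{iu\xi}\,d\xi .
\]
The Cauchy--Schwarz inequality, Lemma \ref{lem:identity} and the monotonicity of $W$ give $|F_{\mathrm{hi}}|\le\|h\|_*W(\omega)^{-1/2}$. The derivative of $F-F_{\mathrm{hi}}$ lies in $L^2$ and has spectrum in $[-\omega,\omega]$, so $F-F_{\mathrm{hi}}\in\mathcal B_\omega$.

The function $q(u)=|u|-|\tanh u|$ has a bounded second derivative. Use $G=2(F-F_{\mathrm{hi}})+q*k_\omega$ as a competitor in \eqref{eq:bern}. By \eqref{eq:jackson},
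\[
\frac\beta\omega\le2\eps+2\eps^2+\frac{2\|h\|_*}{\sqrt{W(\omega)}}+\frac C{\omega^2}.
\]
Take $\omega=\omega_\eps-C_1$, so that $\beta/\omega\ge2\eps+4C_1\eps^2/\beta$. For a large constant $C_1$ and small $\eps$, it follows that $\|h\|_*^2\ge\eps^4W(\omega)$. Finally, $W(\omega)\ge cW(\omega_\eps)$ by \eqref{eq:Wgrowth}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
By \eqref{eq:bern} there is $G\in\mathcal B_\omega$ with $||u|-G(u)|\le\beta/\omega+\omega^{-2}$ on $\R$. After symmetrizing, we may assume that $G$ is even and real on $\R$. Apply the Phragm\'en--Lindel\"of principle to $G(u)/(u\pm i)$ in the two half planes. For complex $u$ this gives
\[
|G(u)|\le C(1+|u|)\,e^{\omega|\operatorname{Im}u|}.
\]
Let $\chi(u)=e^{-u^2/2}$. For $|\xi|>\omega$, move the contour in the Fourier integral of $\chi G$ to $\operatorname{Im}u=-\operatorname{sign}\xi$. Together with the trivial bound, this yields
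\begin{equation}\label{eq:decay}
|\widehat{\chi G}(\xi)|\le C\min\big(1,e^{\omega-|\xi|}\big).
\end{equation}

The function $q(u)=|\tanh u|-1-\chi(u)|u|$ decays exponentially. Its two kinks at $u=0$ cancel, and it has a bounded second derivative. Define
\[
F=1+\chi G+q*k_\omega,\qquad f(\tanh u)=F(u).
\]
Then $f$ is even and extends continuously to $[-1,1]$. We have
\[
|\tanh u|-F(u)=\chi(u)\big(|u|-G(u)\big)+q(u)-(q*k_\omega)(u).
\]
Since $\chi(u)\le1/\cosh u=\sqrt{1-t^2}$, it follows from \eqref{eq:jackson} that
\begin{equation}\label{eq:weighted}
\big|f(x)-|x_1|\big|\le\frac\beta\omega|x'|+\frac C{\omega^2}\qquad(x\in\Sp).
\end{equation}
The Fourier transform of $q*k_\omega$ is bounded by a constant and supported in $[-\omega,\omega]$. So Lemma \ref{lem:identity}, \eqref{eq:decay} and \eqref{eq:Wgrowth} give
\[
\|f\|_*^2\le W(\omega)\,\omega^2\|F-1\|_{L^2(\R)}^2+CW(\omega)\int_\omega^\infty\xi^2e^{-(2-\pi/2)(\xi-\omega)}d\xi\le C\omega^2W(\omega).
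\]

Now let $r=1-\omega^{-4}$. Both $|x_1|$ and $|x'|$ are $1$-Lipschitz, so by (S4) the bound \eqref{eq:weighted} also holds for $H_rf$, with a larger $C$. Put
\[
a=\frac12\sum_{\ell\text{ even}}r^\ell f_\ell\,\mu_\ell^{-1}P_\ell .
\]
By Lemma \ref{lem:coef} and the bound $\ell^4r^{2\ell}\le C\omega^{16}$,
\[
\|a\|_2^2=\frac14\sum_{\ell\text{ even}}\frac{r^{2\ell}f_\ell^2}{b_\ell}\le CN\big(f_0^2+\omega^{16}\|f\|_*^2\big)\le CN\omega^{18}W(\omega).
\]
On $\Sp$ we have $Ta=\frac12H_rf$. The error bound extends to $\R^N$ by homogeneity.
\end{proof}

\end{document}
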